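\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Err}{\mathcal E}

\title{Multi-component Matching Queues in Heavy Traffic:\\
General Patience and Many Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a station that assembles products instantaneously from $K$
categories of perishable components. Xie obtained its heavy traffic limit for
fixed $K$, Poisson arrivals and exponential patience, and left general
distributions open. We prove a limit theorem for all arrival processes with a
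continuous functional central limit, and for independent patience times whose
scaled cumulative hazards converge. The limiting cumulative hazards must vanish
at $0+$ and be finite at the initial state, but they may jump or become
infinite. Fixed shelf lives are thus included.
We also give an error bound that is polylogarithmic in $K$. For Poisson
arrivals at rates $n+O(\sqrt n)$, an empty start, a fixed horizon, and hazard
rates bounded up to an age of order $(\log(nK)/n)^{1/2}$, the diffusion-scaled
error is $O(n^{-1/4}\log^{3/4}(nK))$ in all queues simultaneously. When
$K\ge n^2$ and $\log K=o(n)$, a fixed shelf life attains this order. In that
range the approximation is valid uniformly over these patience laws exactly
when $\log K=o(n^{1/3})$.
\end{abstract}

\section{Introduction}

A product consists of one component from each of $K\ge2$ categories.
Components arrive at random and join the queue of their category. Whenever all
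$K$ queues are occupied, the oldest component of each is removed to form a
product. This is the first-come-first-matched (FCFM) rule. A component that
waits longer than its patience time abandons the system.

Xie \cite[Theorem 1]{Xie} analyzed this model for fixed $K$, independent
Poisson arrivals with nearly equal rates of order $n$, and exponential patience
with limiting rates $\delta_i$. The queue lengths divided by $\sqrt n$ converge
to the solution of
\begin{equation}\label{eq:xie}
X_i(t)=x_i+\beta_it+\sigma_iW_i(t)-\int_0^t\delta_iX_i(s)\,ds-R(t),
\qquad \min_iX_i(t)=0,
\end{equation}
where the $W_i$ are independent Brownian motions and the scalar process $R$ is
the limit of the centered and scaled number of matches.

\subsection{Motivation}

Two features of assembly systems lie outside this result. First, perishable
goods often carry an expiration date, so their lifetimes are far from
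exponential. Renewal arrivals and general patience are posed as an open problem
in \cite[Remark 1]{Xie}, where even stochastic boundedness is left unsettled.
An expiration date on the scale of the waiting times adds a further difficulty:
abandonment then acts as a reflection, and no Gronwall argument is available.

Second, a product may have very many parts. Large values of $K$ are explored
numerically in \cite{Xie}, but the estimates there grow exponentially in $K$.
One would like to know how large $K$ can be before the approximation fails.

\subsection{Contributions}

(i) Theorem \ref{thm:main} removes the Markovian assumptions for each fixed
$K$. The arrival streams may be dependent, and need only have a continuous
joint scaling limit. The scaled cumulative hazards may converge to any
nondecreasing $[0,\infty]$-valued functions that vanish at $0+$ and are finite
at the initial state. Remark \ref{rem:origin} shows that the condition at $0+$
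cannot be dropped. An asymptotic Little's law holds under the same assumptions
(Corollary \ref{cor:little}).

(ii) Theorem \ref{thm:map} shows that the limiting coupled equation is well
posed for such hazards and every continuous input. Its solution depends
continuously on both.

(iii) Theorem \ref{thm:rate} bounds the approximation error explicitly in $n$,
$K$ and the horizon. It assumes a strong Brownian approximation of the
arrivals, and bounded hazard rates on an initial range of ages that covers the
initial backlog. Beyond that range the patience laws are arbitrary. For the
model of \cite{Xie} with bounded parameters it allows $\log K=o(n^{1/3})$.

(iv) Theorem \ref{thm:lower} gives lower bounds for fixed shelf lives. They show
that the power $n^{-1/4}$ in the error bound cannot be improved, and they
identify $\log K=o(n^{1/3})$ as the exact threshold in the setting of
Corollary \ref{cor:sharp}.

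The limit theorem and the error bound come from one comparison estimate,
Proposition \ref{prop:key}. We consider the first time that the number of
matches leaves a narrow band around its approximation. Only a category with an
empty queue matters at that time. Its queue has recently been short, so it has
only met the regular part of its patience law. Errors are therefore never
summed over categories, and $K$ enters only through a union bound.

\subsection{Literature Review}

Assembly-like queues go back to Harrison \cite{Har}. Instantaneous assembly and
matching without abandonment are studied in \cite{PW,GW}. The closest work to
ours is \cite{Xie}, whose model and treatment of initial components we keep.
Xie and Figueroa-L\'opez \cite{XF} add finite buffers, still with fixed $K$,
Poisson arrivals and exponential patience. They use generators, noting that the
integral representation is only non-expansive. Stability of hypergraph matching
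with reneging is studied in \cite{NB}, and fluid models of two-sided matching
with general patience in \cite{ADSW}.

For $K=2$ the state is one-dimensional. Diffusion limits with renewal arrivals
were obtained by Liu, Gong and Kulkarni \cite{LGK} for exponential patience, and
by Liu \cite{Liu} when the scaled patience distributions have locally Lipschitz
limits. Our scaling of patience comes from Reed and Ward \cite{RW} and Lee and
Weerasinghe \cite{LW}; see also \cite{HZZ}. Assembly systems with a growing
number of components, but without perishability, are analyzed as fork-join
queues in \cite{SVZ,MSJVZ}.

Several of our tools are borrowed. Counting the arrivals that will eventually
abandon is a device used in \cite{Liu,Xie}. Treating drift and reflection as a
single monotone term follows the idea of the multivalued Skorokhod problem
\cite{Cepa}. First-contact comparison is classical for cooperative differential
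equations \cite{Smith}.

\subsection{Organization}

Section \ref{sec:model} defines the model and the limiting equation. Section
\ref{sec:weak} proves the limit theorem, and Section \ref{sec:little} deduces
Little's law. Section \ref{sec:many} treats many categories, and Section
\ref{sec:concl} concludes. The supporting results and the error bounds are
proved in Appendix \ref{app}.

\medskip\noindent\textbf{Notation.}
For a scalar or vector path $f$, put $\|f\|_T=\sup_{t\le T}\max_i|f_i(t)|$.
Once a horizon $T$ is fixed, put
\[
\osc(f,\delta)=\max_i\sup\{|f_i(t)-f_i(s)|:\ s,t\in[0,T+1],\ |t-s|\le\delta\}.
\]
We write $D^k[0,\infty)$ for the Skorokhod space of $\mathbb R^k$-valued paths,
$\Rightarrow$ for weak convergence, and $f(y-)$ for a left limit.

\section{Stochastic Model}\label{sec:model}

In the $n$th system, queue $i$ starts with a deterministic number $Q_i^n(0)$ of
components, and $\min_iQ_i^n(0)=0$. As in \cite[Assumption 1]{Xie}, initial
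components do not abandon. Let $A_i^n(t)$ count the category $i$ arrivals in
$(0,t]$. Batches are allowed, and their members join the queue in order of
index.

Patience times take values in $(0,\infty]$. They are independent of each other
and of the arrivals, with distribution function $F_i^n$ in category $i$. A
component with arrival time $a$ and patience $d$ can be matched only during
$[a,a+d)$. Let $G_i^n(t)$ and $R^n(t)$ count the abandonments and the matches up
to time $t$. Then
\[
Q_i^n(t)=Q_i^n(0)+A_i^n(t)-G_i^n(t)-R^n(t),\qquad \min_iQ_i^n(t)=0 .
\]

\subsection{Asymptotic Framework}

We take the nominal arrival rate to be $n$. A nominal rate $\lambda_0n$ is
handled by renaming $\lambda_0n$ as $n$, which need not be an integer. Define
\[
\xi_i^n(t)=\frac{Q_i^n(0)+A_i^n(t)-nt}{\sqrt n},\quad
\hat Q_i^n=\frac{Q_i^n}{\sqrt n},\quad
\hat G_i^n=\frac{G_i^n}{\sqrt n},\quad
\hat R^n(t)=\frac{R^n(t)-nt}{\sqrt n},
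\]
so that $\hat Q_i^n=\xi_i^n-\hat G_i^n-\hat R^n$. The scaled cumulative hazard
is
\[
H_i^n(y)=-\sqrt n\,\log\bigl(1-F_i^n(y/\sqrt n)\bigr).
\]
It belongs to the class $\mathcal H$ of nondecreasing right-continuous
functions $\mathbb R\to[0,\infty]$ that vanish on $(-\infty,0]$. Convergence in
$\mathcal H$ means convergence in $[0,\infty]$ at each continuity point of the
limit.

\medskip\noindent\textbf{Assumption 1} (Arrivals).
$\xi^n\Rightarrow\xi$ in $D^K[0,\infty)$, where $\xi$ has continuous paths. We
write $x=\xi(0)$.

\medskip\noindent\textbf{Assumption 2} (Patience).
For each $i$, $H_i^n$ converges to some $H_i\in\mathcal H$ with
$H_i(x_i)<\infty$.

\medskip
A fixed patience law with right derivative $\delta_i$ at zero gives
$H_i(y)=\delta_iy$ for $y\ge0$. A shelf life $b_i/\sqrt n$ gives $H_i=0$ below
$b_i$ and $H_i=\infty$ from $b_i$ on. Every member of $\mathcal H$ can occur.

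\begin{remark}\label{rem:origin}
Without the requirement $H_i(0+)=0$, the pair $(\xi,H)$ does not determine the
limit. Let $K=3$ and $x=(0,0,1)$. In categories 1 and 2, let the patience be
$n^{-2}$ with probability $n^{-1/2}$. Let all other patience times be infinite.
Then $H_1^n,H_2^n\to1$ on $(0,\infty)$. If all categories arrive at the times
$k/n$, nothing is lost and $\hat Q_3^n\to1$. Now shift the arrivals of category
2 by $1/(2n)$, which does not change $\xi$. About $nt$ components of categories
1 and 2 must wait by time $t$, and each is lost with probability $n^{-1/2}$. Two
losses cost one match, so $\hat Q_3^n(t)\to1+t/2$.
\end{remark}

\subsection{The Coupled Equation}

An \emph{input} is a continuous path $\xi:[0,\infty)\to\mathbb R^K$ with
$\min_i\xi_i(0)=0$. For $H\in\mathcal H^K$, call $(\xi,H)$ \emph{admissible} if
$H_i(\xi_i(0))<\infty$ for all $i$. A \emph{solution} for $(\xi,H)$ is a
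continuous triple $(X,G,R)$ with $G(0)=0$ such that, for all $i$ and
$0\le s<t$,
\begin{gather}
X_i=\xi_i-G_i-R,\qquad R=\min_j(\xi_j-G_j),\label{eq:c1}\\
H_i\Bigl(\bigl(\min_{[s,t]}X_i\bigr)-\Bigr)\le\frac{G_i(t)-G_i(s)}{t-s}
\le H_i\Bigl(\max_{[s,t]}X_i\Bigr).\label{eq:c2}
\end{gather}
In particular, $G_i$ is nondecreasing and $\min_iX_i=0$. If $H_i$ is finite and
continuous, \eqref{eq:c2} says that $G_i(t)=\int_0^tH_i(X_i(s))\,ds$. For a
shelf life $b_i/\sqrt n$, it says that $X_i\le b_i$ and that $G_i$ increases
only when $X_i=b_i$.

We measure the distance between the $n$th system and a solution by
\[
\Err_T^n=\max\Bigl\{\|\hat Q^n-X\|_T,\ \|\hat G^n-G\|_T,\ \|\hat R^n-R\|_T,\
\max|\sqrt n\,w-X_i(a)|\Bigr\}.
\]
The inner maximum is over the components that arrive in $(0,T]$ and are
eventually matched. Here $i$, $a$ and $w$ denote the category, arrival time and
waiting time of the component.

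\section{Weak Convergence}\label{sec:weak}

\begin{theorem}\label{thm:main}
Fix $K\ge2$ and let Assumptions 1 and 2 hold. Then
\[
(\hat Q^n,\hat G^n,\hat R^n)\Rightarrow(X,G,R)\quad\text{in }D^{2K+1}[0,\infty),
\]
where $(X,G,R)$ is the unique solution of \eqref{eq:c1}--\eqref{eq:c2} for
$(\xi,H)$.
\end{theorem}

The limit \eqref{eq:xie} is the case $\xi_i(t)=x_i+\beta_it+\sigma_iW_i(t)$ and
$H_i(y)=\delta_iy^+$. Renewal arrivals in heavy traffic, correlated arrivals and
arrivals with a fractional Brownian limit are also covered. Stochastic
boundedness of the queues is part of the conclusion.

The proof has two ingredients: continuity of the solution map, and a direct
comparison of the queueing system with a solution.

\subsection{Continuity of the Solution Map}

The first estimate depends neither on $K$ nor on the behavior of $H$ at large
arguments.

\begin{lemma}\label{lem:osc}
Let $(X,G,R)$ be a solution for $(\xi,H)$. Suppose that $H_i(b)\le\Lambda$ and
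$H_i(\xi_i(0))\le\Lambda$ for all $i$. If $\delta\in(0,1]$ and
$v:=2\osc(\xi,\delta)+\Lambda\delta<b$, then
\[
\osc(R,\delta)\le v,\quad \osc(X+G,\delta)\le v,\quad
\osc(G,\delta)\le2v,\quad \osc(X,\delta)\le3v .
\]
\end{lemma}

\begin{theorem}\label{thm:map}
Every admissible pair $(\xi,H)$ has exactly one solution. If inputs $\xi^k$
converge to $\xi$ locally uniformly and $H^k\to H$ in $\mathcal H^K$, then
$(\xi^k,H^k)$ is admissible for large $k$, and its solution converges locally
uniformly to that for $(\xi,H)$.
\end{theorem}

\subsection{A Comparison Estimate}

In the next result the arrival paths are fixed, and only the patience times are
random.

\begin{proposition}\label{prop:key}
Fix $n$, $K$, $T$ and the arrival paths. Let $(X,G,R)$ be a solution for
$(\xi,H^n)$, where $\xi$ is a deterministic input. Given positive numbers
$\eps,b,\tau,\omega,B$, put
\[
h=\frac{9B}{\sqrt n},\qquad \kappa=2\omega+\frac{34\eps}{\tau},\qquad
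\rho(t)=12\eps+\kappa t .
\]
Suppose that
\begin{enumerate}
\item[(i)] $80\eps\le b$, \ $h\le\tau\le1/2$, \ $\kappa h\le\eps$ \ and \
$\rho(T)\le B$;
\item[(ii)] $\|\xi^n-\xi\|_{T+1}\le\eps$ and $\|X+G\|_{T+1}\le B$;
\item[(iii)] $\osc(f,h)\le\eps$ for $f=\xi,X,G,R$, and $\osc(X,2\tau)\le b/2$;
\item[(iv)] $H_i^n(y)\le H_i^n(y-30\eps)+\omega$ for all $i$ and all $y\le b$.
\end{enumerate}
Then
\[
P\bigl(\Err_T^n>5\rho(T)\bigr)\le3K\Bigl(\frac{T+1}{h}\Bigr)^2e^{-3\eps^2/h}.
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Skorokhod's representation theorem we may assume that $\xi^n\to\xi$ locally
uniformly almost surely, with the patience times independent of all these
paths. Fix $T\ge1$ and condition on the paths. For large $n$, Theorem
\ref{thm:map} provides a solution $(X^{(n)},G^{(n)},R^{(n)})$ for $(\xi,H^n)$,
and these solutions converge to $(X,G,R)$ uniformly on $[0,T+1]$. They are
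therefore equicontinuous, and $\|X^{(n)}+G^{(n)}\|_{T+1}\le B$ for some $B\ge1$.

Let $0<\gamma\le1/(48T)$. Choose $b>0$ with $H_i(b)<\gamma$ for all $i$. Then
$H_i^n(b)\le\gamma$ for large $n$, so condition (iv) of Proposition
\ref{prop:key} holds with $\omega=\gamma$. Choose $\tau\le1/2$ with
$\osc(X^{(n)},2\tau)\le b/2$ for large $n$, and put
$\eps=\min(b/80,\gamma\tau)$. Then $\kappa\le36\gamma$ and
$\rho(T)\le48\gamma T\le B$.

These numbers do not depend on $n$, whereas $h\to0$. Hence (i)--(iii) hold for
large $n$, and the probability bound in the proposition tends to zero. The
distance from the system to $(X^{(n)},G^{(n)},R^{(n)})$ is thus at most
$240\gamma T$ with conditional probability tending to one. Since $\gamma$ is
arbitrarily small, bounded convergence gives
\begin{equation}\label{eq:inprob}
\Err_T^n\to0\quad\text{in probability},
\end{equation}
where the distance is now taken to $(X,G,R)$. This proves the theorem.
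\end{proof}

\section{Asymptotic Little's Law}\label{sec:little}

The distance $\Err_T^n$ also controls the waiting times of individual
components.

\begin{corollary}\label{cor:little}
Under the assumptions of Theorem \ref{thm:main}, for every $T$,
\[
\max|\sqrt n\,w-\hat Q_i^n(a)|\to0\quad\text{in probability},
\]
where the maximum is over the eventually matched components that arrive in
$(0,T]$.
\end{corollary}

Indeed, this maximum is at most $2\Err_T^n$, so \eqref{eq:inprob} applies.

\section{Error Bounds for Many Categories}\label{sec:many}

We now let $K$ be arbitrary and write $\ell=\log(nK)$. Assumptions 1 and 2 are
replaced by conditions on a single system, with a constant $c\ge1$ and a level
$b$.

\medskip\noindent\textbf{Assumption 3} (Strong approximation).
There are standard Brownian motions $W_i$, possibly dependent, and constants
with $|\beta_i|,|\sigma_i|\le c$, such that
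$\xi_i(t)=\hat Q_i^n(0)+\beta_it+\sigma_iW_i(t)$ satisfies
\[
P\bigl(\|\xi_i^n-\xi_i\|_{T+1}>c\ell/\sqrt n\bigr)\le\frac1{nK}
\quad\text{for each }i.
\]
The pair $(A^n,W)$ is independent of the patience times.

\medskip\noindent\textbf{Assumption 4} (Bounded early hazard).
For each $i$, $\hat Q_i^n(0)\le b$ and $H_i^n$ is $c$-Lipschitz on $[0,b]$.

\medskip
The Lipschitz condition says that the unscaled hazard rate is at most $c$ up to
age $b/\sqrt n$.

When $T\le\sqrt n$, Assumption 3 holds on a suitable space for independent
Poisson arrivals with rates $n+\beta_i\sqrt n$. Here
$\sigma_i^2=1+\beta_i/\sqrt n$, and $c$ depends only on $\max_i|\beta_i|$. This
follows from the Koml\'os--Major--Tusn\'ady theorem
\cite[Chapter 7, Section 5]{EK}: a unit Poisson process $N$ can be coupled with
a Brownian motion $W$ so that
\[
P\Bigl(\sup_{t\le S}|N(t)-t-W(t)|>C_1\log S+z\Bigr)\le C_2e^{-C_3z},
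\qquad S\ge2,\ z>0,
\]
with universal positive constants. See \cite{CHS} for renewal analogues.

\begin{theorem}\label{thm:rate}
For each $c\ge1$ there are $c_0,C>0$, depending only on $c$, with the following
property. Let $n,K\ge2$, $T\ge1$, $1\le b\le\sqrt\ell$ and
$T\ell^2\le c_0b^3\sqrt n$. Under Assumptions 3 and 4, the solution for
$(\xi,H^n)$ satisfies
\[
P\Bigl(\Err_T^n>C\,T^{3/2}\,n^{-1/4}\,\ell^2\,b^{-5/2}\Bigr)\le\frac Cn .
\]
\end{theorem}

Fix $T$. For $b=1$ the error is $O(n^{-1/4}\ell^2)$, which vanishes when
$\log K=o(n^{1/8})$. For $b$ of order $\sqrt\ell$ it is
$O(n^{-1/4}\ell^{3/4})$, which vanishes when $\log K=o(n^{1/3})$. The second
case includes exponential patience with rates at most $c$. It is the natural
scale for large $K$, since the spread of $K$ independent Brownian motions has
order $\sqrt{\log K}$.

For a converse, suppose that every component has shelf life $b_*/\sqrt n$. Then
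every solution obeys $X_i\le b_*$. An overshoot of $b_*$ by $\hat Q^n$ is
therefore a lower bound on the error under every coupling.

\begin{theorem}\label{thm:lower}
Suppose that the system starts empty, the arrivals are independent Poisson
processes of rate $n$, and all patience times equal $b_*/\sqrt n$.
\begin{enumerate}
\item[(a)] If $K\ge2$ is fixed and $b_*=2$, then
$\liminf_nP(\|\hat Q^n\|_1\ge b_*+n^{-1/4})>0$.
\item[(b)] If $K=K_n\ge n^2$, $\log K=o(n)$ and $b_*=\frac12\sqrt{\log K}$, then
\[
P\Bigl(\|\hat Q^n\|_1\ge b_*+\tfrac13n^{-1/4}(\log K)^{3/4}\Bigr)\to1 .
\]
\end{enumerate}
\end{theorem}

Part (b), together with Theorem \ref{thm:rate} for $b=\frac14\sqrt{\log K}$,
gives the following.

\begin{corollary}\label{cor:sharp}
Let $K\ge n^2$, $\log K=o(n)$ and $T=1$, with an empty start and independent
Poisson arrivals of rate $n$. Consider the patience laws for which every $H_i^n$
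is $1$-Lipschitz on $[0,\frac14\sqrt{\log K}]$. Uniformly over these laws, there
is a coupling with $\Err_1^n\le Cn^{-1/4}(\log K)^{3/4}$ with probability tending
to one. For one of them, every coupling has
$\Err_1^n\ge\frac13n^{-1/4}(\log K)^{3/4}$ with probability tending to one.
Hence the error can be made to vanish uniformly over this class if and only if
$\log K=o(n^{1/3})$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The coupled limit of \cite{Xie} extends to non-Markovian systems once its linear
drift is replaced by the monotone relation \eqref{eq:c2}. Under Assumptions 3
and 4, the approximation remains accurate for a stretched exponential number of
categories. We have not shown that the powers of $T$, or the logarithmic factors
for bounded $b$, are optimal in Theorem \ref{thm:rate}. Convergence of
stationary distributions is also not addressed here.

\appendix
\section{Proofs}\label{app}

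We will use the following consequence of \eqref{eq:c2} and continuity.

\medskip\noindent\textbf{(M)} If two solutions with the same $H$, possibly
identical, satisfy $X_i(t)<X_i'(t')$, then
$u\mapsto G_i(t+u)-G_i'(t'+u)$ is nonincreasing near $u=0$.

\subsection{Proof of Lemma \ref{lem:osc}}

Write $o=\osc(\xi,\delta)$ and let $s<t\le s+\delta$ lie in $[0,T+1]$. Taking
$j$ with $X_j(s)=0$ gives
\begin{equation}\label{eq:Rup}
R(t)\le\xi_j(t)-G_j(t)\le R(s)+o .
\end{equation}
Next take $j$ with $X_j(t)=0$. We claim that $X_j<b$ on $[s,t]$. Otherwise, let
$u$ be the last time in $[s,t]$ with $X_j(u)=b$. Then
$G_j(t)-G_j(u)\le\Lambda\delta$ by \eqref{eq:c2}. With \eqref{eq:Rup} on
$[u,t]$, this gives $b=X_j(u)-X_j(t)\le2o+\Lambda\delta<b$, a contradiction.
Therefore
\[
R(t)=\xi_j(t)-G_j(t)\ge\xi_j(s)-G_j(s)-o-\Lambda\delta\ge R(s)-o-\Lambda\delta .
\]
This proves the bounds for $R$ and for $X_i+G_i=\xi_i-R$.

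Fix $i$ and put $f(t)=G_i(t+\delta)-G_i(t)$ for $0\le t\le T+1-\delta$. Let $u$
be the last time in $[0,\delta]$ with $X_i(u)\ge X_i(0)$. The bound for $X+G$
gives $G_i(u)\le v$, and \eqref{eq:c2} gives
$G_i(\delta)-G_i(u)\le\Lambda\delta$. So $f(0)\le2v$.

Whenever $f(t)>v$, we have $X_i(t+\delta)<X_i(t)$, and $f$ is nonincreasing near
$t$ by (M). Hence $f\le2v$ throughout. Since $G_i$ is monotone, this proves the
bound for $G$, and the bound for $X$ follows. \qed

\subsection{Proof of Theorem \ref{thm:map}}

\emph{Uniqueness.} Take two solutions and fix $T$ and $\gamma>0$. Choose $b>0$
with $H_i(b)\le\gamma$ for all $i$. The subsets $\{X_i=0\}$ and $\{X_i\ge b\}$ of
$[0,T]$ are compact and disjoint. So there is a Lipschitz function
$\psi_i:[0,T]\to[0,1]$ equal to $0$ on the first and to $1$ on the second.
Choose $\eta\in(0,\gamma]$ so that each $\eta\psi_i$ has Lipschitz constant less
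than $\gamma$. Put
\[
f_i(t)=G_i(t)-G_i'(t)-\eta\psi_i(t)-2\gamma t ,
\]
so that $f_i(0)\le0$.

Suppose that $\max_if_i$ first reaches $\gamma$ at a time $t\in(0,T]$, at index
$i$. Take $j$ with $X_j(t)=0$. At time $t$ we have $R'-R\le G_j-G_j'$ and
$\psi_j=0$, whence
\[
X_i-X_i'\le(G_j-G_j')-(G_i-G_i')=f_j-f_i-\eta\psi_i\le-\eta\psi_i .
\]
If $X_i(t)\ge b$, then $X_i(t)<X_i'(t)$, and $G_i-G_i'$ is nonincreasing near $t$
by (M). If $X_i(t)<b$, then $G_i$ grows at rate at most $\gamma$ near $t$. In
both cases $f_i$ is strictly decreasing near $t$, contrary to the choice of $t$.

Thus $G_i-G_i'\le2\gamma(1+T)$ on $[0,T]$. Letting $\gamma\downarrow0$ and
exchanging the solutions gives $G=G'$, which determines $R$ and $X$.

\emph{Convergence.} If $H_i^k\to H_i$ and $y_k\to y$, monotonicity gives
\begin{equation}\label{eq:semi}
H_i(y-)\le\liminf_kH_i^k(y_k-)\le\limsup_kH_i^k(y_k)\le H_i(y).
\end{equation}
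Hence $(\xi^k,H^k)$ is admissible for large $k$, and the bounds on $H^k$ in
Lemma \ref{lem:osc} hold with common $b$ and $\Lambda$. By that lemma, any
solutions for these pairs are equicontinuous on compact intervals. Every
subsequential limit satisfies \eqref{eq:c1}, and it satisfies \eqref{eq:c2} by
\eqref{eq:semi}. So it is the unique solution for $(\xi,H)$, and the whole
sequence converges.

\emph{Existence.} The functions $H_i^k(y)=k\int_{y-1/k}^y(H_i(z)\wedge k)\,dz$
are Lipschitz members of $\mathcal H$ that converge to $H_i$. Picard iteration
solves
\[
G_i(t)=\int_0^tH_i^k\Bigl(\xi_i(s)-G_i(s)-\min_j\bigl(\xi_j(s)-G_j(s)\bigr)\Bigr)ds .
\]
This gives solutions for $(\xi,H^k)$. By the preceding paragraph they converge
to a solution for $(\xi,H)$. \qed

\subsection{Proof of Proposition \ref{prop:key}}

Write $r=\sqrt n$, $T'=T+\frac12$ and $\theta=3\eps/(rh)=\eps/(3B)$. By (i),
$12\eps\le B$, so $\theta\le1/36$. Call an interval \emph{regular} for category
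$i$ if $X_i+15\eps\le b$ on it. By (i) and (iii), for $t\le T'$,
\begin{equation}\label{eq:reg}
X_i(t)\le25\eps\quad\Longrightarrow\quad[(t-2\tau)^+,t]\text{ is regular for }i .
\end{equation}

\emph{Step 1: counting short patience times.}
For an interval $I$, let $r\Gamma_i^\pm(I)$ be the number of category $i$
components whose arrival time $a\in I$ and patience $d$ satisfy
$rd\le X_i(a)\pm15\eps$. Let $r\Gamma_i^0(I)$ count those with
\[
X_i(a)-15\eps<rd\le X_i(a)+15\eps\le b .
\]
The thresholds are deterministic, so each count is a sum of independent
Bernoulli variables.

Consider a block $I=((k-1)h,kh]\subset[0,T+1]$, and let $g\le\eps$ be the
increment of $G_i$ over it. The increment of $\xi_i^n$ is at most $3\eps$ in
absolute value. So the block has between $(1-\theta)nh$ and $(1+\theta)nh$
arrivals of category $i$. For $a\in I$, (iii) and \eqref{eq:c2} give
\[
H_i^n(X_i(a)-15\eps)\le g/h\le H_i^n(X_i(a)+15\eps).
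\]
Now $P(rd\le y)=1-e^{-H_i^n(y)/r}$, and $z(1-z)\le1-e^{-z}\le z$ for $z\ge0$.
Using $g/(rh)\le\theta$ and (iv), we obtain
\[
\mathbb E\Gamma_i^-(I)\le(1+\theta)g,\qquad
\mathbb E\Gamma_i^+(I)\ge(1-\theta)^2g,\qquad
\mathbb E\Gamma_i^0(I)\le(1+\theta)\omega h .
\]

If $Z$ is a sum of independent Bernoulli variables, then
$\mathbb Ee^{\pm\theta Z}\le\exp((\pm\theta+\theta^2)\mathbb EZ)$. Hence each of
the events
\[
\{Z\ge(1+\theta)\mathbb EZ+r\eps\},\qquad\{Z\le(1-\theta)\mathbb EZ-r\eps\}
\]
has probability at most $e^{-\theta r\eps}=e^{-3\eps^2/h}$. Exclude the first
event for $r\Gamma_i^-$ and $r\Gamma_i^0$, and the second for $r\Gamma_i^+$, for
every $i$ and every union of consecutive blocks in $[0,T+1]$. The excluded
probability is at most the bound in the proposition. The rest of the proof is
deterministic.

The increment $\Delta G_i$ over a union of blocks is at most $B$, and
$3\theta B=\eps$. So on such a union, of length $u$,
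\[
\Gamma_i^-\le\Delta G_i+2\eps,\qquad\Gamma_i^+\ge\Delta G_i-2\eps,\qquad
\Gamma_i^0\le2\omega u+\eps .
\]
Round an arbitrary interval $(s,t]\subset[0,T']$ outward or inward to a union of
blocks. Since $\osc(G,h)\le\eps$ and $2\omega h\le\eps$, on $(s,t]$ we have
\begin{equation}\label{eq:G1}
\Gamma_i^-\le\Delta G_i+4\eps,\qquad\Gamma_i^+\ge\Delta G_i-4\eps,
\end{equation}
and $\Gamma_i^0\le2\omega(t-s)+3\eps$. If $(s,t]$ is regular for $i$, then
$\Gamma_i^+=\Gamma_i^-+\Gamma_i^0$, and therefore also
\begin{equation}\label{eq:G2}
\Gamma_i^+\le\Delta G_i+7\eps+2\omega(t-s),\qquad
\Gamma_i^-\ge\Delta G_i-7\eps-2\omega(t-s).
\end{equation}

\emph{Step 2: sojourn times.}
Call a component \emph{lost} if it is never matched. Let $rL_i(t)$ be the number
of lost category $i$ arrivals in $(0,t]$, and put
\[
S_i(t)=Q_i^n(0)+A_i^n(t)-rL_i(t)=nt+r\bigl(\xi_i^n(t)-L_i(t)\bigr).
\]
Then
\begin{equation}\label{eq:S}
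R^n(t)\le S_i(t),\quad\text{with equality if }Q_i^n(t)=0 .
\end{equation}
Consider a category $i$ component with arrival time $a>0$, patience $d$ and
sojourn time $w$. Thus $w=d$ if it is lost and $w<d$ otherwise. Under FCFM,
nothing behind it is matched before it leaves. If it is matched, then every
initial or eventually matched component ahead of it is matched no later. Hence
\begin{equation}\label{eq:fcfm}
R^n(u)\le S_i(a)\ \text{ for }u<a+w,\qquad
R^n(a+w)\ge S_i(a-)\ \text{ if it is matched}.
\end{equation}

Define $E_i^\pm=\pm(L_i-G_i)-\rho$. These paths start at $-12\eps$. Their jumps
on $[0,T']$ are no larger than those of $\xi_i^n$, hence at most $2\eps$.

Let $t_*\le T'$. Suppose that $\hat R^n\ge R-\rho$ on $[0,t_*)$ and that
$a+(w\wedge h)\le t_*$. The first part of \eqref{eq:fcfm} reads
$r(u-a)\le\xi_i^n(a)-L_i(a)-\hat R^n(u)$. Let $u\uparrow a+(w\wedge h)$, and use
(ii), $\osc(R,h)\le\eps$ and $\kappa h\le\eps$. This gives
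\begin{equation}\label{eq:wup}
r(w\wedge h)\le X_i(a)+3\eps-E_i^+(a).
\end{equation}

Suppose instead that $\hat R^n\le R+\rho$ on $[0,t_*)$ and that $a+h\le t_*$.
The second part of \eqref{eq:fcfm} reads
$rw\ge\xi_i^n(a-)-L_i(a-)-\hat R^n(a+w)$. The same three bounds give
\begin{equation}\label{eq:wlow}
rw\ge X_i(a)-3\eps+E_i^-(a-)\quad\text{if the component is matched and }w<h .
\end{equation}

\emph{Step 3: a single category.}
Fix $i$ and $t_1\le T'$. Assume either that $E=E_i^+$ and \eqref{eq:wup} holds
for all category $i$ arrivals in $(0,t_1]$, or that $E=E_i^-$ and
\eqref{eq:wlow} holds for all of them. We claim that
\begin{align}
&E\le24\eps\quad\text{on }[0,t_1],\label{eq:E1}\\
&E(t_1)\le-3\eps\quad\text{if }[(t_1-\tau)^+,t_1]\text{ is regular for }i.
\label{eq:E2}
\end{align}

Note that $X_i(a)+15\eps<9B=rh$. In the first case, \eqref{eq:wup} shows that a
lost component is counted by $\Gamma_i^-$ if $E(a)\ge18\eps$, and by
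$\Gamma_i^+$ if $E(a)\ge-12\eps$. In the second case, a component counted by
$\Gamma_i^+$ is lost if $E(a-)\ge18\eps$. Otherwise it would have $w<d<h$, while
\eqref{eq:wlow} would give $w\ge d$. For the same reason, a component counted by
$\Gamma_i^-$ is lost if $E(a-)\ge-12\eps$.

In both cases, \eqref{eq:G1} and \eqref{eq:G2} now yield, for $s\le t\le t_1$,
\begin{align}
E(t)-E(s)&\le4\eps&&\text{if }E>18\eps\text{ on }(s,t],\label{eq:P1}\\
E(t)-E(s)&\le7\eps-\frac{34\eps}\tau(t-s)
&&\text{if }E>-12\eps\text{ on }(s,t]\text{ and }(s,t]\text{ is regular}.
\label{eq:P2}
\end{align}

For \eqref{eq:E1}, let $s=\sup\{u\le t:E(u)\le18\eps\}$. Then $E(s)\le20\eps$,
and \eqref{eq:P1} gives $E(t)\le24\eps$.

For \eqref{eq:E2}, let $s=\sup\{u\le t_1:E(u)\le-12\eps\}$, so that
$E(s)\le-10\eps$. If $s\ge t_1-\tau$, then \eqref{eq:P2} on $(s,t_1]$ gives
$E(t_1)\le-3\eps$. Otherwise, \eqref{eq:P2} on $(t_1-\tau,t_1]$ and
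\eqref{eq:E1} give $E(t_1)\le(24+7-34)\eps=-3\eps$.

\emph{Step 4: the matching process.}
We show that $|\hat R^n-R|\le\rho$ on $[0,T']$.

Suppose that $\hat R^n<R-\rho$ somewhere in $[0,T']$, and let $t_*$ be the
infimum of such times. By right continuity,
$\hat R^n(t_*)\le R(t_*)-\rho(t_*)$. Choose $j$ with $Q_j^n(t_*)=0$. Every
category $j$ arrival in $(0,t_*]$ has left by time $t_*$, so Step 3 applies to
$E_j^+$ with $t_1=t_*$. By \eqref{eq:S},
$\hat R^n(t_*)=\xi_j^n(t_*)-L_j(t_*)$. Hence
\[
0\le X_j(t_*)\le\eps+E_j^+(t_*).
\]
By \eqref{eq:E1}, $X_j(t_*)\le25\eps$. Then \eqref{eq:reg} and \eqref{eq:E2}
give $E_j^+(t_*)\le-3\eps$, which contradicts the last display.

Now suppose that $\hat R^n>R+\rho$ somewhere in $[0,T']$, and let $t_*$ be the
infimum of these times. Then $\hat R^n(t_*)\ge R(t_*)+\rho(t_*)$. Choose $j$
with $X_j(t_*)=0$. Step 3 applies to $E_j^-$ with $t_1=(t_*-h)^+$. Since
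$h\le\tau$, \eqref{eq:reg} and \eqref{eq:E2} give $E_j^-(t_1)\le-3\eps$. As
$\osc(G,h)\le\eps$, it follows that $E_j^-(t_*)\le-2\eps$. By \eqref{eq:S}, at
time $t_*$,
\[
\hat R^n\le\xi_j^n-L_j\le R+\rho+\eps+E_j^-\le R+\rho-\eps ,
\]
again a contradiction.

\emph{Step 5: all categories.}
By Step 4 we may take $t_*=T'$ in Step 2 and $t_1=T$ in Step 3, for every $i$
and both signs. Thus $|L_i-G_i|\le\rho+24\eps$ on $[0,T]$, and so
$E_i^\pm\ge-2\rho(T)-24\eps$ there. By \eqref{eq:wup}, every arrival in $(0,T]$
satisfies
\[
r(w\wedge h)\le X_i(a)+2\rho(T)+27\eps\le6B<rh .
\]
So $w<h$. Together with \eqref{eq:wlow}, this gives
$|rw-X_i(a)|\le2\rho(T)+27\eps$ for matched components.

Since $w<h$, we also have $L_i((t-h)^+)\le\hat G_i^n(t)\le L_i(t)$ for $t\le T$.
Therefore $\|\hat G^n-G\|_T\le\rho(T)+25\eps$, and then
$\|\hat Q^n-X\|_T\le2\rho(T)+26\eps$. All these bounds are at most $5\rho(T)$,
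because $12\eps\le\rho(T)$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Take $c_0\le1$. The hypotheses then give $T\sqrt\ell\le\sqrt n$. By Assumption
4, $(\xi,H^n)$ is admissible, and we may take $\Lambda=cb$ in Lemma
\ref{lem:osc}. Set
\[
\tau=\frac{b^2}{2(114c)^2\ell},\quad B=\frac{bT}\tau,\quad h=\frac{9B}{\sqrt n},
\quad\eps=57c\sqrt{h\ell},\quad\omega=30c\eps .
\]
We check the conditions of Proposition \ref{prop:key}. Condition (iv) follows
from Assumption 4.

For (i), note that $\eps=\frac b2\sqrt{h/(2\tau)}$. The ratio $h/\tau$ equals
$T\ell^2/(b^3\sqrt n)$ times a constant depending only on $c$. For small $c_0$
we therefore have $35h\le\tau$ and $80\eps\le b$. Since $60c\tau\le1$, we have
$\kappa\le35\eps/\tau$. Hence $\kappa h\le\eps$ and
\begin{equation}\label{eq:rho}
\rho(T)\le47\eps T/\tau\le B .
\end{equation}

For (ii) and (iii), let $\delta\in\{h,2\tau\}$, so that
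$n^{-1/2}\le\delta\le1$. Every subinterval of $[0,T+1]$ of length $\delta$ lies
in one of at most $3n$ intervals $[k\delta,(k+2)\delta]$. On each of these,
$\sup|W_i-W_i(k\delta)|$ exceeds $4\sqrt{\delta\ell}$ with probability at most
$2e^{-4\ell}$. So, outside an event of probability at most $C/n$,
\[
\|\xi^n-\xi\|_{T+1}\le c\ell/\sqrt n,\qquad
\osc(\xi,\delta)\le9c\sqrt{\delta\ell}\quad\text{for }\delta=h,2\tau .
\]
Since $b\le\sqrt\ell$, the number $v$ of Lemma \ref{lem:osc} is then at most
$19c\sqrt{\delta\ell}$. This equals $\eps/3$ for $\delta=h$ and $b/6$ for
$\delta=2\tau$. The lemma gives (iii), and also
\[
\|X+G\|_{T+1}\le b+\frac b6\Bigl\lceil\frac{T+1}{2\tau}\Bigr\rceil\le B .
\]
Finally, $h\ell\ge\ell^2/(b\sqrt n)\ge\ell^2/n$, so $c\ell/\sqrt n\le\eps$. This
proves (ii).

Apply the proposition conditionally on $(A^n,W)$. Its exceptional probability is
at most $12Kn^2\exp(-3(57c)^2\ell)\le C/n$. By \eqref{eq:rho}, its error bound
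is at most
\[
\frac{235\,\eps T}\tau\le C\Bigl(\frac{T\ell^2}{b\sqrt n}\Bigr)^{1/2}
\frac{T\ell}{b^2}=C\,T^{3/2}n^{-1/4}\ell^2b^{-5/2},
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $D=b_*/\sqrt n$ and $g=4\ell/n$. In both cases $g=o(D)$ and $D\to0$. We use
the standard moderate deviation estimate for a Poisson variable $Z$ with mean
$m$: if $z\to\infty$ and $z=o(\sqrt m)$, then
\begin{equation}\label{eq:md}
P\bigl(\pm(Z-m)\ge z\sqrt m\bigr)=e^{-(1+o(1))z^2/2}.
\end{equation}

\emph{Step 1: abandonments occur.}
If category $i$ has no abandonment in $[0,1]$, then
$A_i^n(1-D)\le R^n(1)\le\min_jA_j^n(1)$. In case (a), the central limit theorem
shows that $P(A_1^n(1-D)>A_2^n(1))$ has a positive limit. So category 1 has an
abandonment with probability bounded away from zero.

In case (b), \eqref{eq:md} gives $\min_jA_j^n(1)\le n-\sqrt{n\log K}$ with
probability tending to one. By Chebyshev's inequality,
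\[
P\bigl(A_i^n(1-D)\le n-\sqrt{n\log K}\bigr)\le4/\log K .
\]
Markov's inequality now shows that, with probability tending to one, at least
$K/2$ categories have an abandonment in $[0,1]$, and $R^n(1)\le n$.

\emph{Step 2: a match that uses old components.}
Call a category \emph{late} at a match if its component in that match has waited
at least $D-g$. A union bound over a grid of mesh $g/2$ shows that, with
probability tending to one, every open subinterval of $[0,1]$ of length $g$
contains an arrival of every category. Since $g<D$, it then contains a match.

On this event, suppose that category $i$ has an abandonment at time $t\le1$.
There is a match in $(t-g,t)$. By FCFM, its category $i$ component arrived no
later than $t-D$. So $i$ is late at that match.

Put $k=1$ in case (a) and $k=\sqrt K/2$ in case (b). Let $M$ be the time of the
first match in $[0,1]$ at which at least $k$ categories are late. In case (a),
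$M$ exists with probability bounded away from zero. In case (b), it exists with
probability tending to one, by the pigeonhole principle and $K/(2n)\ge k$.

\emph{Step 3: the queues behind these components.}
Fix integers $m_1,\dots,m_K$. Consider the event that $M$ exists and that its
match uses the $m_i$th arrival of category $i$, for each $i$. Until such a
match, any later arrival stands behind a component that is still present. Adding
or deleting later arrivals therefore changes no match up to that one. So this
event, and the value of $M$ on it, depend only on the first $m_i$ arrival times
of each category $i$.

Condition on the event and on these arrival times, and let $a_i$ be the $m_i$th
arrival time of category $i$. The arrivals after the times $a_i$ form
independent Poisson processes. Those in $(a_i,M]$ are still waiting at time $M$,
because $M-a_i<D$ and matches almost surely occur at distinct times. Thus, for
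the late categories, the $Q_i^n(M)$ are conditionally independent Poisson
variables with means at least
\[
m=n(D-g)=b_*\sqrt n-4\ell .
\]

In case (a), such a variable exceeds $2\sqrt n+n^{1/4}$ with probability bounded
away from zero, by the central limit theorem. This proves (a).

In case (b), take $z=\frac12\sqrt{\log K}$, which is $o(\sqrt m)$. By
\eqref{eq:md}, each late queue reaches $m+z\sqrt m$ with probability at least
$K^{-1/8+o(1)}$. There are at least $\sqrt K/2$ late queues, so one of them does
with probability tending to one. Finally,
\[
m+z\sqrt m=b_*\sqrt n+\bigl(2^{-3/2}+o(1)\bigr)n^{1/4}(\log K)^{3/4},
\]
and $2^{-3/2}>1/3$. This proves (b). \qed

\end{document}
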